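# Lower bounds for expanding maximum capacity paths between all pairs of nodes

Claude

*Autonomous unpublished manuscript*

**Abstract:** The maximum capacity path expansion problem asks how far the capacity of the best path between two nodes can be raised within a budget. This paper asks how much work can be shared when the problem is posed for every pair of nodes, each with its own budget, in a network with $n$ nodes and $m$ arcs. For fixed costs, we reduce the time from $\tilde O(mn^2)$ to $\tilde O(m^2+mn^{3/2})$. We then prove unconditional lower bounds for programs that use only sums, minima and budget tests on acyclic networks. In this model the new bound is optimal up to a constant factor for $n^{3/2}\le m\le n^2$ and for infinitely many smaller densities, and up to logarithmic factors for $m=\Theta(n)$. For unrestricted algorithms we give a weaker bound by a reduction from weighted Max-Cut. For linear costs, the Strong Exponential Time Hypothesis excludes time $O(n^{3-\varepsilon})$, even on planar acyclic networks with one common budget.

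**Keywords:** capacity expansion; maximum capacity path; all-pairs problems; lower bounds; $(\min,+)$ computation

**Mathematics Subject Classification:** 05C85, 68Q17, 90C27

## 1. Introduction

The capacity of a path is the smallest capacity of its arcs. It measures, for instance, the bandwidth of a connection or the heaviest vehicle that can use a route. In the maximum capacity path expansion problem (MCPEP), arc capacities can be increased at a cost. The aim is to obtain an origin–destination path of the largest capacity that a given budget allows.

A planner who compares possible corridors needs this value for many pairs of nodes in the same network. For classical path problems, the pairs share most of the work. In a sparse network, all distances and all maximum capacities are found in $\tilde O(n^2)$ time, where $\tilde O$ hides logarithmic factors. Since a fixed-cost MCPEP needs only $O(\log n)$ shortest path computations, one might expect a similar overhead for all pairs. This paper gives lower bounds against that expectation.

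### 1.1. Literature review

Bottleneck expansion problems with linear costs were solved by binary search in [16] and by a discrete Newton method in [15]. Tayyebi and Deaconu [12] studied paths. They gave an $O((m+n\log n)\log n)$ algorithm for fixed costs and a Secant-Newton algorithm for linear costs. Yang and Zhang [14] considered one expansion that serves all pairs at once. That is a different problem from ours, in which the pairs are separate projects.

The fixed-cost problem is close to shortest paths for all flow amounts [11] and to shortest paths under arc insertions [9]. For the latter, Saha, Vassilevska Williams, Xu and Ye [10] proved a conditional lower bound of $m^{2-o(1)}$. Karger, Koller and Phillips [6] proved an $\Omega(mn)$ bound for all-pairs shortest paths in a path-comparison model. For $m=O(n)$, neither quantity exceeds the size of our output. We know of no earlier superquadratic lower bound for the sparse all-pairs problem.

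Several of our tools come from earlier work.

- Counting the operations of a $(\min,+)$ computation through its monomials is classical [5]. Perturbing the weights in favour of an unexamined path is the method of [6].
- Nodes that store a sliding window of variables appear in [7], and splitting the variables of a hard problem into groups appears in [13]. The switch in Section 3.1 is taken from [10].
- One sum can supply different missing symbols to different receivers. This is the basic idea of network coding [1].
- The three-copy recursion in Section 4 is a variant of the constructions of Carstensen [2], Mulmuley and Shah [8], and Gajjar and Radhakrishnan [3], which give parametric shortest paths with many breakpoints.

### 1.2. Our contribution

For fixed costs, running the algorithm of [12] on every pair takes $\tilde O(mn^2)$ time. Theorem 3.1 lowers this to $\tilde O(m^2+mn^{3/2})$.

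Our main result, Theorem 3.3, shows that both terms are necessary for programs built from sums, minima and budget tests, when every pair has its own budget. In particular, the exponent of the problem on sparse acyclic networks is exactly $5/2$ in this model. In the hard instance, the capacity in question for a pair encodes the *sum* of parts of the names of its two nodes. This prevents different pairs from sharing minimizations.

Theorem 3.4 uses the same network against unrestricted algorithms. It shows that time $O(n^\alpha)$ on sparse networks, with $\alpha\ge2$, gives time $2^{5\alpha N/12}N^{O(1)}$ for weighted Max-Cut on $N$ nodes.

For linear costs, Theorem 4.3 shows that, under the Strong Exponential Time Hypothesis, solving the pairs one at a time has the optimal exponent $3$ on sparse networks with polynomially bounded data. Under that hypothesis, the two cost types of [12] therefore have different all-pairs complexities.

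Section 2 defines the problem and the models. Sections 3 and 4 treat fixed and linear costs, and Section 5 lists what remains open.

## 2. Problem statement

Let $G$ be a connected directed network with $n$ nodes and $m$ arcs. An arc $e$ has a capacity $c_e\ge0$, an upper bound $c_e^u\ge c_e$ and a cost coefficient $w_e>0$. Giving $e$ capacity at least $z$ costs nothing if $z\le c_e$, and costs $+\infty$ if $z>c_e^u$. In between, it costs $w_e$ under *fixed costs* and $w_e(z-c_e)$ under *linear costs*. Let $b_{st}(z)$ be the length of a shortest $st$-path with respect to these costs.

Every ordered pair $s\ne t$ has a budget $B_{st}\ge0$. Let $z^*(s,t)$ be the largest capacity of an $st$-path obtainable within this budget. The *all-pairs MCPEP* is to compute $z^*(s,t)$ exactly for all pairs joined by a path. We use the following observation from [12, Lemmas 2.2 and 2.3].

**Lemma 2.1.** *We have $z^*(s,t)\ge z$ if and only if $b_{st}(z)\le B_{st}$.*

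*Proof.* The cheapest way to give a path capacity at least $z$ is to raise its arcs of smaller capacity to $z$ and to change nothing else. □

Our unconditional bounds concern the following model for fixed costs. The graph, the capacities and the upper bounds are fixed, and a program may depend on them arbitrarily. Its input consists of the costs and the budgets.

**Definition 2.2.** A *$(\min,+)$ program* starts with the values $0$, $+\infty$ and $w_e$ for all arcs $e$. A step forms the sum or the minimum of two available values, or tests whether an available value is at most some budget $B_{st}$. Later steps and the output may depend arbitrarily on the outcomes of the tests. The output must be correct for all positive real costs and nonnegative budgets.

In an acyclic network, the distances from or to one node take $O(m)$ such steps. Hence binary search over the capacity values, as in [12], is a $(\min,+)$ program on these networks. The model allows neither subtraction nor branching on a comparison between two computed values.

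For unrestricted algorithms we use the word RAM and integer data bounded by a polynomial in $n$. The Strong Exponential Time Hypothesis (SETH) [4] states that there is no $\delta>0$ such that $k$-SAT on $N$ variables is solvable in $O(2^{(1-\delta)N})$ time for every fixed $k$.

## 3. Fixed costs

We begin with the algorithm that the lower bounds will match. Replace each arc $e$ by two copies, one of capacity $c_e$ and length $0$, and one of capacity $c_e^u$ and length $w_e$. Sort the copies as $e_1,\dots,e_{2m}$ by nonincreasing capacity. Let $d_i$ denote distance in the network formed by $e_1,\dots,e_i$.

By Lemma 2.1, $z^*(s,t)$ is the capacity of $e_i$ for the least $i$ with $d_i(s,t)\le B_{st}$. If $e_i$ goes from $a_i$ to $a_i'$ and has length $l_i$, then

$$d_i(s,t)=\min\{d_{i-1}(s,t),\ \delta_i(s,t)\},\qquad \delta_i(s,t)=d_i(s,a_i)+l_i+d_i(a_i',t).\tag{3.1}$$

Algorithm 1 combines (3.1) with periodic recomputation, a standard device in dynamic graph algorithms (see [9]).

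> **Algorithm 1.** The all-pairs MCPEP with fixed costs.
>
> 1. For every $i$, compute $d_i(\cdot,a_i)$ and $d_i(a_i',\cdot)$.
> 2. Call $i\in\{0,\dots,2m\}$ a checkpoint if $i=2m$ or $\lceil 2m/\sqrt n\,\rceil$ divides $i$. At each checkpoint, compute $d_i$ for all pairs.
> 3. For each pair joined by a path, find consecutive checkpoints $i'<i''$ with $d_{i'}(s,t)>B_{st}\ge d_{i''}(s,t)$.
> 4. Scan $i=i'+1,\dots,i''$ until $\delta_i(s,t)\le B_{st}$, and report the capacity of $e_i$.

**Theorem 3.1.** *Algorithm 1 solves the all-pairs MCPEP with fixed costs in $O((m+n^{3/2})(m+n\log n))$ time. On an acyclic network, it is a $(\min,+)$ program with $O(m^2+mn^{3/2})$ steps.*

*Proof.* By (3.1), the scan stops at the least $i$ with $d_i(s,t)\le B_{st}$. Lines 1 and 2 make $O(m+n^{3/2})$ single-source or single-destination computations. Each takes $O(m+n\log n)$ time, or $O(m)$ steps in an acyclic network. Lines 3 and 4 take $O(\sqrt n+m/\sqrt n)$ steps per pair, and $m\ge n-1$. □

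### 3.1. Lower bounds for $(\min,+)$ programs

A *labelled network* is an acyclic network in which some arcs carry labels from $\{1,\dots,L\}$. Some pairs $(s,t)$ are *selected*, and each is assigned a label $\zeta(s,t)$. We require that all paths joining selected pairs have the same number $p$ of arcs and the same number $q\ge1$ of labelled arcs.

All initial capacities are zero. The upper bound of a labelled arc is its label, and that of any other arc is $L$. Thus $z^*(s,t)\ge\zeta(s,t)$ exactly when some $st$-path has all labels at least $\zeta(s,t)$ and total cost at most $B_{st}$.

A path joining a selected pair $(s,t)$ is *critical* if all its labels equal $\zeta(s,t)$. We call the network *separated* if it has the following property:

> Whenever $P\ne P'$ are critical paths with the same ends, $P$ is the only critical path of the whole network that contains all arcs of $P\setminus P'$.

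**Lemma 3.2.** *On a separated network with $K$ critical paths, every $(\min,+)$ program makes at least $K-m$ steps on some input.*

*Proof.* **The input.** Choose node potentials $\pi(a)$ that increase along the arcs, and numbers $0<\lambda_1<\dots<\lambda_L$. Choose them so that, taken together, they are linearly independent over $\mathbb Q$. The *base cost* of an arc $(a,a')$ is $\pi(a')-\pi(a)$, plus $\lambda_\ell$ if it has label $\ell$. For a selected pair, put

$$T_{st}=\pi(t)-\pi(s)+q\lambda_{\zeta(s,t)}.$$

A multiset of arcs has base cost $T_{st}$ if and only if it is a critical $st$-path. Indeed, the coefficients of the potentials force it to be a unit flow from $s$ to $t$, which in an acyclic network is a path. The coefficients of the $\lambda_\ell$ then force its labels.

Put $B_{st}=T_{st}-(p-\frac12)\epsilon$ for selected pairs, and give all other pairs budget zero. For a critical path $P$, define the *$P$-costs* by subtracting $\epsilon$ from the base cost of each arc of $P$.

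Take $\epsilon>0$ below half the smallest base cost, and so small that the budgets are nonnegative and the following holds for every selected pair. Under the base costs and under all $P$-costs:

- every multiset of base cost below $T_{st}$ costs at most $B_{st}$;
- every multiset of base cost above $T_{st}$ costs more than $B_{st}$.

This is possible because only finitely many multisets have base cost at most $2\max T_{st}$.

A critical $st$-path exceeds $B_{st}$ under the base costs. Under the $P$-costs, it meets that budget only if it shares all $p$ arcs with $P$. Hence, in passing to the $P$-costs, exactly one comparison between a multiset and a budget changes: the path $P$ comes within the budget of its own pair.

**Every critical path is tested.** Follow the program on the base costs. As a function of the costs, each value $V$ in this run is the minimum cost over a finite family of multisets of arcs. A minimum takes the union of two families, and a sum takes all sums of one member from each. Let $\mathcal A(V)$ be the set of members of least base cost. Then

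$$\mathcal A(V_1+V_2)=\mathcal A(V_1)+\mathcal A(V_2),$$

and $\mathcal A(\min\{V_1,V_2\})$ is $\mathcal A(V_1)$, $\mathcal A(V_2)$ or their union.

Fix a critical $st$-path $P$. We have $z^*(s,t)<\zeta(s,t)$ under the base costs, and $z^*(s,t)\ge\zeta(s,t)$ under the $P$-costs. So some test in the run must change its outcome. That test compares $B_{st}$ with a value $V$ whose family contains $P$ and has no member of base cost below $T_{st}$. Consequently $P\in\mathcal A(V)$, and $\mathcal A(V)$ consists of critical $st$-paths.

**Every critical path needs its own value.** Call a nonempty set of arcs *private* if $P$ is the only critical path containing it. Consider triples $(V,M,R)$, where $V$ is a value in the run, such that

1. $M\in\mathcal A(V)$, $M+R=P$, and $M$ is private;
2. $M'+R$ is a critical $st$-path for every $M'\in\mathcal A(V)$.

The tested value gives such a triple, with $M=P$ and $R=\emptyset$. Choose a triple in which $V$ is as early as possible. We claim that $\mathcal A(V)=\{M\}$. Suppose not. Then $V$ is not an initial value, and there are two cases.

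If $V=\min\{V_1,V_2\}$, then $M\in\mathcal A(V_i)\subseteq\mathcal A(V)$ for some $i$. So $(V_i,M,R)$ is an earlier triple.

If $V=V_1+V_2$, write $M=M_1+M_2$ with $M_i\in\mathcal A(V_i)$. One of the two sets, say $\mathcal A(V_1)$, has a second member $M_1'$. Then $P'=M_1'+M_2+R$ is a critical $st$-path different from $P$, and $P\setminus P'\subseteq M_1$. Since the network is separated, $M_1$ is private. So $(V_1,M_1,M_2+R)$ is an earlier triple.

This proves the claim. The value $V$ now determines $M$, and $M$ determines $P$. Distinct critical paths therefore give distinct values. As $M$ is nonempty, at most $m$ of these values are initial. □

To build separated networks without parallel arcs, we use a *switch* with $A$ positions and $L$ labels. It has inputs $0,\dots,A-1$, outputs $0,\dots,A-1$, and middle nodes indexed modulo $\max\{A,L\}$. For each position $a$ and label $\ell$, it contains the two arcs

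$$\text{input }a\ \longrightarrow\ \text{middle node }a+\ell\ \longrightarrow\ \text{output }a,$$

both labelled $\ell$. Either arc determines $a$ and $\ell$. A path that uses two equal labels leaves the switch at the position where it entered.

We now define the main network $\mathcal N(D,k,U,L)$, where $D\ge2$, $k\ge1$ and $U$ is a finite set. Let $\Sigma=\{0,\dots,D-1\}$. The origins are $s=(u;x)$ and the destinations are $t=(v;y)$, with $u,v\in U$ and $x,y\in\Sigma^k$. In the middle is a switch with $L$ labels, whose positions are the words $h\in\Sigma^{k+1}$.

On the left, for all $u,x,h$, we include the path

$$(u;x_1,\dots,x_k)\to(u;h_1,x_2,\dots,x_k)\to\dots\to(u;h_1,\dots,h_k)\to\text{input }h.$$

On the right, for all $v,y,h$, we include the path

$$\text{output }h\to(v;h_2,\dots,h_{k+1})\to(v;y_1,h_3,\dots,h_{k+1})\to\dots\to(v;y_1,\dots,y_k).$$

Nodes with the same name in the same layer are identified, and so are arcs with the same ends. Here $p=2k+4$ and $q=2$. A selected origin–destination pair has exactly one critical path for each $h$. On this path, for $1\le j\le k+1$,

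$$\begin{aligned}&\text{the $j$th left arc determines }u,\ h_j\text{ and all }x_i\text{ with }i\ge j,\\&\text{the $j$th right arc determines }v,\ h_j\text{ and all }y_i\text{ with }i<j.\end{aligned}\tag{3.2}$$

For every $i$, these two arcs reveal one of $x_i$ and $y_i$. The sum $x+y$ will supply the other.

**Theorem 3.3.** *Consider the all-pairs MCPEP with fixed costs and a separate budget for each pair.*

1. *For all $D\ge2$ and $k\ge1$, there is an acyclic network with $n=\Theta(kD^{2k})$ and $m=\Theta(Dn)$ on which every $(\min,+)$ program needs $\Omega(mn^{3/2}/k^{5/2})$ steps.*
2. *For all $N\ge8$ and $1\le A\le N$, there is an acyclic network with $n=\Theta(N)$ and $m=\Theta(AN)$ on which every $(\min,+)$ program needs $\Omega(m^2)$ steps.*

*All implied constants are absolute.*

*Proof.* For part 1, take $\mathcal N(D,k,U,L)$ with $|U|=L=D^k$, and identify the labels with $\Sigma^k$ in any order. Select all origin–destination pairs and put

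$$\zeta\big((u;x),(v;y)\big)=x+y\pmod D,$$

with addition taken coordinatewise.

Let $P\ne P'$ be critical paths with the same ends. Their words satisfy $h_j\ne h_j'$ for some $j$. By (3.2), $P\setminus P'$ contains the $j$th left arc and the $j$th right arc of $P$. It also contains the switch arcs of $P$, which determine $h$ and $x+y$. Together these arcs determine $u,v,x,y$ and $h$ for any critical path containing them. So the network is separated.

Its parameters are

$$n=(2k+2)D^{2k}+3D^{k+1},\qquad m=(2k+4)D^{2k+1},\qquad K=D^{5k+1}.$$

We have $m\le\frac34K$ and $mn^{3/2}\le(2k+5)^{5/2}K$, so Lemma 3.2 gives the bound.

For part 2, take $N$ origins and $N$ destinations, each set indexed by $\mathbb Z_N$. Take two switches with $A$ positions and $N$ labels. Join every origin to every input of the first switch, every output of the first to every input of the second, and every output of the second to every destination. Put $\zeta(s,t)=s+t \pmod N$.

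A critical path is given by $s,t$ and its two positions $a,a'$. Suppose that another critical $st$-path differs from it in $a$. The difference contains the first arc, the arcs in the first switch, and the arc between the switches. These determine $s$, $s+t$, $a$ and $a'$. A difference in $a'$ is symmetric. So this network is separated too. It has $n=4N+4A$, $m=6AN+A^2$ and $K=A^2N^2$, and Lemma 3.2 applies. □

Among $(\min,+)$ programs on acyclic networks, Algorithm 1 is therefore optimal up to a constant factor when $n^{3/2}\le m\le n^2$, and when $m=\Theta(n^{1+1/(2k)})$ for a fixed $k$. For $m=\Theta(n)$, the choice $D=2$ places the optimal number of steps between $\Omega((n/\log n)^{5/2})$ and $O(n^{5/2})$.

### 3.2. Unrestricted algorithms

If the sum $x+y$ is taken over the integers, the same network can evaluate any quadratic polynomial. This needs more labels, and the exponent drops from $5/2$ to $12/5$.

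**Theorem 3.4.** *Let $\alpha\ge2$. Suppose that the all-pairs MCPEP with fixed costs, separate budgets, $m=O(n)$ and polynomially bounded integer data is solvable in $O(n^\alpha)$ time. Then Max-Cut on $N$ nodes with $O(N)$-bit integer weights is solvable in $2^{5\alpha N/12}N^{O(1)}$ time.*

*Proof.* By binary search, it suffices to decide whether a multilinear quadratic polynomial $F$ with $O(N)$-bit integer coefficients takes a value at most zero on $\{0,1\}^N$. After adding $O(1)$ variables, assume that $N=6k+1$ with $k$ even. Split the variables into

$$x,y\in\{0,1\}^k,\qquad u,v\in U=\{0,1\}^{3k/2},\qquad h\in\{0,1\}^{k+1}.$$

Let $S$ be the set of vectors in $\{0,1,2\}^k$ with at least $k/2$ entries equal to $1$. Then $|S|\le2^k2^{k/2}$. For all $x,y$, at least one of $x+y$ and $x+(\mathbf 1-y)$ lies in $S$. We run the construction twice, the second time with $y$ complemented in $F$. So it suffices to search the assignments with $x+y\in S$.

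Take $\mathcal N(2,k,U,|S|)$ and identify its labels with $S$. Select the pairs with $\sigma=x+y\in S$, and assign them the label $\sigma$. Both $n$ and $m$ are $\Theta(k2^{5k/2})$. Write

$$F=F_0(u,x,v,y)+F_1(h)+\sum_{j=1}^{k+1}h_j\Big(g_j(u)+g_j'(v)+\sum_{i=1}^k(\beta_{ji}x_i+\gamma_{ji}y_i)\Big),$$

and substitute

$$\beta_{ji}x_i+\gamma_{ji}y_i=\begin{cases}(\beta_{ji}-\gamma_{ji})x_i+\gamma_{ji}\sigma_i,& i\ge j,\\(\gamma_{ji}-\beta_{ji})y_i+\beta_{ji}\sigma_i,& i<j.\end{cases}$$

Of the terms with factor $h_j$, place those involving $u$ or $x$ on the $j$th left arc, and those involving $v$ or $y$ on the $j$th right arc. This is well defined by (3.2). Place $F_1(h)$ and all terms involving $\sigma$ on the first switch arc. We obtain integers $f_e$ whose sum along each critical path is $F-F_0$.

Choose an $O(N)$-bit integer $\Gamma$ exceeding all $|f_e|$ and all values of $|F_0|$, and put $\Lambda=(p+1)\Gamma$. Give arc $e$ the cost $f_e+\Gamma$, plus $\Lambda\ell$ if it has label number $\ell$. For a selected pair with label number $\zeta$, put

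$$B_{st}=p\Gamma+2\Lambda\zeta-F_0(u,x,v,y).$$

All other budgets are zero.

A path with both labels at least $\zeta$, and one of them larger, costs more than $\Lambda(2\zeta+1)>B_{st}$. A critical path costs $B_{st}+F$. Hence $z^*(s,t)\ge\zeta$ exactly when $F\le0$ for some $h$. The data have $O(\log n)$ bits, and the total time is $n^\alpha N^{O(1)}=2^{5\alpha N/12}N^{O(1)}$. □

Let $\mu\le1$ be the infimum of the constants for which this weighted Max-Cut problem is solvable in $O(2^{\mu N})$ time. Theorem 3.4 says that $\alpha\ge12\mu/5$. This would be $12/5$ if exhaustive search were optimal, and it is superquadratic whenever $\mu>5/6$.

## 4. Linear costs

With linear costs, the optimal capacity is no longer one of $2m$ given numbers, and its digits can encode the names of both nodes of a pair. We first build a small planar network that reads these digits.

Fix $D\ge2$ and $k\ge1$, and put $H=kD$ and $E=(4D)^{k-1}$. For digits $d_1,\dots,d_k\in\{0,\dots,D-1\}$, let $X_d=\sum_i d_i(4D)^{k-i}$. Let $X$ be a real number with $|X-X_d|\le\frac14$. Define

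$$r_0=X/E,\qquad r_i=4D(r_{i-1}-d_i).$$

Then $|r_k|=4D|X-X_d|\le D$. Backward induction gives

$$|r_{i-1}-d_i|\le\tfrac14,\qquad |r_{i-1}|\le D\qquad(1\le i\le k).\tag{4.1}$$

A *strip* is a sequence of columns, each with nodes at heights $0,\dots,H$. Consecutive columns are joined by a layer of one of three kinds. Lengths may be negative for now.

- $\mathrm{Flat}(\tau)$ has arcs $a\to a$ of length $\tau aX/E$.
- $\mathrm{Up}(\beta,\gamma)$ has arcs $a\to a$ of length $0$ and slanted arcs $a\to a+1$ of length $\beta+\gamma a$.
- $\mathrm{Down}(\beta)$ has arcs $a\to a$ of length $0$ and slanted arcs $a\to a-1$ of length $\beta$.

Every strip is planar. Put $M_k=2$, $K_i=36DHM_i$ and $M_{i-1}=2DK_i$. Let $S_0(\tau)=\mathrm{Flat}(\tau)$. For $i\ge1$ and $|\tau|\le M_i$, let $S_i(\tau)$ be the concatenation

$$S_{i-1}(K_i+4D\tau),\quad U_1,\dots,U_{D-1},\quad S_{i-1}(-2K_i),\quad W_1,\dots,W_{D-1},\quad S_{i-1}(K_i),$$

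where $U_j=\mathrm{Up}(K_i(j-\frac12),-4D\tau)$ and $W_j=\mathrm{Down}(K_i(j-\frac12))$. We say that these layers have *order* $i$. The three inner arguments are at most $M_{i-1}$ in absolute value.

Consider the following rule: in a layer $U_j$ or $W_j$ of order $i$, take the slanted arc exactly when $j\le d_i$. Let $\omega(Q)$ be the number of layers in which a path $Q$ violates it. The rule prescribes equally many rises and falls in $S_i(\tau)$. So a path crossing this strip changes height by at most $\omega(Q)$.

**Lemma 4.1.** *For $0\le i\le k$ and $|\tau|\le M_i$, there is a number $g_i(\tau,X)$ such that every path $Q$ crossing $S_i(\tau)$ from a height $a$ has length at least*

$$g_i(\tau,X)+\tau ar_i+M_i\,\omega(Q),$$

*with equality if $\omega(Q)=0$.*

*Proof.* For $i=0$, take $g_0=0$. Let $i\ge1$, and write $K=K_i$ and $r=r_{i-1}$.

Suppose that $Q$ has $\omega'$ violations in the three inner strips and $\omega''$ in the other layers. Let $\Delta_1,\Delta_2$ be its changes of height in the first two inner strips, so that $|\Delta_1|+|\Delta_2|\le\omega'$. Let $\xi_j,\eta_j\in\{0,1\}$ indicate its slanted arcs in $U_j,W_j$, and put $\xi=\sum_j\xi_j$.

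The path enters the inner strips at the heights

$$a,\qquad a+\Delta_1+\xi,\qquad a+\Delta_1+\xi+\Delta_2-\sum_j\eta_j.$$

Let $g'$ be the sum of the three inner constants, and put $\phi(\xi)=\xi a+\xi(\xi-1)/2$. By induction, the length of $Q$ is at least

$$\begin{aligned}g'&+K\sum_j(j-\tfrac12-r)(\xi_j+\eta_j)+4D\tau\big(ar-\phi(\xi)\big)\\&+\big[Kr(\Delta_2-\Delta_1)-4D\tau\xi\Delta_1+M_{i-1}\omega'\big].\end{aligned}$$

The bracket is at least $(2DK-DK-4D^2M_i)\omega'\ge M_i\omega'$.

By (4.1), $j-\frac12-r$ is at most $-\frac14$ for $j\le d_i$ and at least $\frac14$ for $j>d_i$. So the second term exceeds its value under the rule by at least $K\omega''/4=9DHM_i\omega''$.

Finally, $|\xi-d_i|\le\omega''$, which gives $|\phi(\xi)-\phi(d_i)|\le2H\omega''$. So the third term is at least

$$\tau ar_i-2D\tau d_i(d_i-1)-8DHM_i\omega''.$$

Adding these bounds proves the inequality with

$$g_i=g'+2K\sum_{j\le d_i}(j-\tfrac12-r)-2D\tau d_i(d_i-1).$$

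All the estimates are equalities when $\omega(Q)=0$. □

Take $S_k(0)$, with terminals at height $0$ in its first and last columns. The path that obeys the rule stays between heights $0$ and $k(D-1)$ and joins the terminals. Denote its length by $g(X)$.

**Lemma 4.2.** *For every $1\le i\le k$ and every $\psi:\{0,\dots,D-1\}\to\{0,1\}$, integer constants independent of $d$ and $X$ can be added to the lengths in $S_k(0)$ so that the distance between its terminals is $g(X)+\psi(d_i)$.*

*Proof.* Add $\psi(0)$ to every arc of the first layer. In one group $U_1,\dots,U_{D-1}$ of order $i$, add $\psi(j)-\psi(j-1)$ to the slanted arcs of $U_j$. The path obeying the rule gains $\psi(d_i)$. Any other path $Q$ gains at least $\psi(d_i)-\omega(Q)$, and by Lemma 4.1 it was longer by at least $2\omega(Q)$. □

Call this network a *reader*. It has $O(3^kkD^2)$ arcs. After multiplication by $E$, its lengths are affine functions of $X$ with integer coefficients of absolute value $(kD)^{O(k)}$.

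**Theorem 4.3.** *Under SETH, for no $\varepsilon>0$ can the all-pairs MCPEP with linear costs be solved in $O(n^{3-\varepsilon})$ time. This holds even for planar acyclic networks with polynomially bounded integer data and one budget common to all pairs.*

*Proof.* Take a CNF formula with $N$ variables and $C=N^{O(1)}$ clauses. After padding, split the variables into three equal groups. Origins will be the assignments to the first group, and destinations the assignments to the second.

Let $D=2^{\lceil\log_2N\rceil}$. Pack the variables of the first two groups, as bits, into $k=O(N/\log N)$ digits. A pair $(s,t)$ then determines digits $d$. Since $X_d$ is linear in the bits, $X_d=X_s+X_t$ for nonnegative integers $X_s,X_t$ that depend only on $s$ and $t$, respectively. Also $X_d<\bar X:=(4D)^k$.

**The core.** Fix an assignment to the third group and a clause. Put $k$ readers in parallel. In the $i$th reader, let $\psi$ be zero exactly when the clause is satisfied by that assignment or by a variable of digit $i$. Connect these networks in series over the clauses. Then connect the results in parallel over all assignments to the third group.

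This *core* is acyclic. It is planar because the terminals of each reader lie on its outer face. It has $2^{N/3+o(N)}$ arcs, and all paths between its terminals have the same number $p$ of arcs. Delete the nodes on no such path and multiply all lengths by $E$. Let $f(X)$ be the resulting distance between the terminals. By Lemma 4.2,

$$f(X)=E\big(Cg(X)+\nu_{st}\big)\qquad\text{for }|X-X_d|\le\tfrac14,\tag{4.2}$$

where $\nu_{st}$ is the least number of unsatisfied clauses among the assignments extending $s$ and $t$.

**The expansion instance.** Write the length of a core arc as $\beta_e+\gamma_eX$, and choose an integer $A=2^{O(N)}$ exceeding all $|\beta_e|$ and $|\gamma_e|$. Put

$$\Gamma=4A(\bar X+2),\qquad\kappa=p(\Gamma+1)+2,\qquad Z=\kappa\bar X+5A+1.$$

Replace each core arc by two consecutive arcs. The first has cost coefficient $\Gamma+\gamma_e$ and capacity $Z-1$. The second has coefficient $1$ and capacity $Z-3A-\beta_e+\gamma_e$. For $X\ge-1$, raising both to $Z+X$ costs

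$$\beta_e+\gamma_eX+(\Gamma+1)X+\Gamma+3A.$$

Join each origin $s$ to the first terminal by an arc of coefficient $1$ and capacity $Z-1-\kappa(\bar X-X_s)$. Join the second terminal to each destination $t$ in the same way, using $X_t$. The network remains planar and acyclic. Set all upper bounds to $Z+\bar X+1$, and use the common budget

$$B=p(\Gamma+3A)+2+2\kappa\bar X.$$

We have $n=2^{N/3+o(N)}$. All data are nonnegative integers bounded by $2^{O(N)}=n^{O(1)}$, and all cost coefficients are positive. For $-1\le X\le\bar X+1$,

$$b_{st}(Z+X)=B+\kappa(X-X_d)+f(X).\tag{4.3}$$

**Reading the answer.** In this range, $|f(X)|\le pA(\bar X+2)<\kappa/4$. So (4.3) is below $B$ at $X_d-\frac14$ and above $B$ at $X_d+\frac14$. The function $b_{st}$ is nondecreasing, and it is continuous between these two points. By Lemma 2.1, $X^*=z^*(s,t)-Z$ therefore satisfies

$$|X^*-X_d|<\tfrac14,\qquad f(X^*)=\kappa(X_d-X^*).$$

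We compute $g(X^*)$ in $2^{o(N)}$ time by following the rule through one strip. Then (4.2) gives $\nu_{st}$. The formula is satisfiable exactly when some $\nu_{st}$ is zero.

Thus an $O(n^{3-\varepsilon})$ algorithm, where we may assume $\varepsilon\le1$, decides satisfiability in $2^{(1-\varepsilon/3)N+o(N)}$ time. This contradicts SETH. □

### 4.1. Theoretical comparison

With integer data and linear costs, $z^*(s,t)$ is a rational number with denominator at most $\sum_ew_e$. If the data are polynomially bounded, bisection followed by rational reconstruction finds it with $O(\log n)$ shortest path computations. All pairs of a sparse network can therefore be solved in $\tilde O(n^3)$ time, which matches Theorem 4.3.

**Table 1.** The all-pairs MCPEP for $m=O(n)$. The word RAM rows assume polynomially bounded integer data.

| Costs and budgets | Model | Upper bound | Lower bound |
|---|---|---|---|
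| Fixed, separate budgets | $(\min,+)$ programs, acyclic networks | $O(n^{5/2})$ | $\Omega((n/\log n)^{5/2})$ |
| Fixed, separate budgets | Word RAM | $\tilde O(n^{5/2})$ | Exponent $12\mu/5$, with $\mu$ as in Section 3.2 |
| Linear, common or separate budgets | Word RAM | $\tilde O(n^3)$ | Exponent $3$ under SETH |

## 5. Conclusions

This paper examined how much the methods for one MCPEP instance can gain when all pairs are solved together. With fixed costs and separate budgets, sparse networks allow a saving of about $\sqrt n$, and no $(\min,+)$ program saves more, apart from logarithmic factors. With linear costs and polynomially bounded data, SETH excludes every polynomial saving on sparse networks.

Three questions about fixed costs remain open. First, Theorem 3.4 does not reach the exponent $5/2$, so algorithms outside the $(\min,+)$ model may be faster than Algorithm 1. Second, our fixed-cost lower bounds use budgets that depend on the pair, and a common budget may be easier. Third, for $m=n^\theta$ with $1<\theta<3/2$, we have proved optimality only at the exponents $\theta=1+1/(2k)$.
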